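\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\conv}{conv}
\newcommand{\R}{\mathbb{R}}
\newcommand{\mA}{\mathsf{A}}
\newcommand{\vb}{\bm{b}}
\newcommand{\vc}{\bm{c}}
\newcommand{\ve}{\bm{e}}
\newcommand{\vh}{\bm{h}}
\newcommand{\vp}{\bm{p}}
\newcommand{\vv}{\bm{v}}
\newcommand{\vx}{\bm{x}}
\newcommand{\vy}{\bm{y}}
\newcommand{\vz}{\bm{z}}
\newcommand{\vzero}{\bm{0}}
\newcommand{\xs}{\bm{x}^{\natural}}

\title{Sparse Recovery with Squared $\ell_1/\ell_2$ Norms:\\
A Doubly Exponential Lower Bound for the\\ Linearized Dinkelbach Scheme}
\author{Claude}
\date{Autonomous unpublished manuscript}

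\begin{document}
\maketitle

\begin{abstract}
Jia, Prater-Bennette, Shen and Tripp minimize the squared $\ell_1/\ell_2$ ratio by a linearized Dinkelbach scheme and prove that its iterates converge whenever they are bounded. We show that this convergence can take a doubly exponential number of iterations. We construct noiseless instances with $n$ unknowns and integer data of polynomial bit size whose unique global minimizer has two nonzero entries. Started at the basis pursuit solution and run in exact arithmetic, the scheme recovers this minimizer, but its relative error stays at least $0.9$ for $2^{2^{\Omega(n)}}$ iterations. Every subproblem along the way has a unique solution.

The same lower bound holds when the square is replaced by any fixed rational power $q>1$. For matrices with entries in $\{0,\pm1\}$ we obtain $2^{2^{n^{c}}}$ iterations, with $c=c(q)>0$. In contrast, the unsquared scheme stops within $2^n$ iterations whenever its subproblems have unique solutions. Raising the ratio to a power therefore leaves the minimizers unchanged but can cost a second exponential.
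\end{abstract}

\section{Introduction}

In noiseless compressive sensing, one looks for a sparse solution of
$$
\mA\vx=\vb,
$$
where $\mA\in\R^{m\times n}$ with $m<n$, and $\vb\ne\vzero$. Basis pursuit selects a solution of least $\ell_1$ norm. A scale-invariant alternative uses the effective sparsity $\tau_2$ of Lopes \cite{Lopes} and leads to the \textbf{$\bm{\tau_2}$-model}
\begin{equation}\label{P}
\inf\left\{\tau_2(\vx)=\frac{\|\vx\|_1^2}{\|\vx\|_2^2}:\ \mA\vx=\vb\right\}. \tag{$P$}
\end{equation}
Its minimizers are those of the $\ell_1/\ell_2$-model \cite{Rahimi}, which is NP-hard \cite{Tao}. They also minimize $\|\vx\|_1^q/\|\vx\|_2^q$ for every $q\ge1$.

The exponent matters once an algorithm is derived from the model. Applying Dinkelbach's procedure \cite{Dinkelbach} to the $q$th power and linearizing the denominator gives
\begin{equation}\label{L}
\begin{cases}
\alpha^{(k)}=\|\vx^{(k)}\|_1^q/\|\vx^{(k)}\|_2^q,\\[2pt]
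\vx^{(k+1)}=\argmin\left\{\|\vx\|_1^q-q\,\alpha^{(k)}\|\vx^{(k)}\|_2^{q-2}\langle\vx^{(k)},\vx\rangle:\ \mA\vx=\vb\right\}.
\end{cases}\tag{$L_q$}
\end{equation}
For $q=1$ this is the $L_1/L_2$-A1 algorithm of Wang, Yan, Rahimi and Lou \cite{Wang}. Its subproblems are linear programs, which may be unbounded. For $q=2$ it is the noiseless scheme of Jia, Prater-Bennette, Shen and Tripp \cite{Jia}, whose subproblems are coercive convex quadratic programs. They prove that a bounded sequence of iterates converges to a stationary point \cite[Theorem 2]{Jia}. In their experiments the scheme is started at the basis pursuit solution and needs few iterations. They close by proposing the study of general $q$.

The convergence theorem of \cite{Jia} does not say how many iterations are needed, and we know of no published lower bound for this scheme. For a proximal variant of the case $q=1$, Zeng, Yu and Pong \cite{Zeng} prove local linear convergence of bounded sequences. Zhang, Chen, Li and Zhou \cite{Zhang} prove convergence of a proximal method for a penalized form of the $\tau_2$-model. For difference-of-convex algorithms in general, tight sublinear rates for reaching approximate stationarity are known \cite{Abbas,Gratton}. The closest lower bounds that we know are singly exponential. Bach, Disser, Huiberts and Mosis \cite{Bach} prove one for the active-set method in convex quadratic maximization, and Du et al.\ \cite{Du} prove one for gradient descent near saddle points.

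Since $\vx$ has only $2^n$ possible supports, one might expect that the worst case of \eqref{L} is also singly exponential. This is true for $q=1$ when the subproblems have unique solutions. We prove that it is false for every rational $q>1$. On suitable integer instances of polynomial bit size, the exact iteration needs $2^{2^{\Omega(n)}}$ steps to bring its relative error below $0.9$. The instances are favorable in several other respects. The iterates start at the basis pursuit solution and stay bounded, no ties occur, and the limit is the unique global minimizer and has two nonzero entries. Thus the convergence theorem of \cite{Jia} cannot be supplemented by any singly exponential bound in the input size, and no other rational exponent $q>1$ avoids the problem.

The cause is that, for $q>1$, an iterate can stop in the interior of an edge of a polyhedron. Its position on that edge carries a real number from one step to the next. We make the scheme visit exponentially many edges and square this number, up to a factor close to one, at every visit. The scheme then arrives at a triply exponentially small distance from a repelling fixed point, and needs doubly exponentially many steps to leave it.

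Several ingredients are borrowed. Our polytope comes from the reflection constructions of Ben-Tal and Nemirovski \cite{BenTal} and Kaibel and Pashkovich \cite{Kaibel}. The identity that makes squares linear on its vertices is the one behind Yarotsky's sawtooth approximation \cite{Yarotsky}. Forcing an algorithm along a parabola with exponentially many vertices is the idea of \cite{Bach}. Repeated squaring is familiar from Khachiyan's semidefinite example (see \cite{Pataki}), where nonlinear constraints perform it. Here the constraints are linear, and the algorithm performs the squaring itself.

Section~\ref{sec:prel} gives a descent lemma and the upper bound for $q=1$. Section~\ref{sec:polytope} builds a polytope and a bilinear form that encode the intended iterates, and Section~\ref{sec:realize} turns them into a pair $(\mA,\vb)$. Section~\ref{sec:complexity} proves the lower bound and its consequences. Section~\ref{sec:conclusion} discusses what remains open.

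\section{The Linearized Dinkelbach Procedure}\label{sec:prel}

Vectors are written in bold, and $s^+=\max\{s,0\}$, $s^-=\max\{-s,0\}$ for real $s$. For linear functionals $f$ and $g$, we define the bilinear forms
$$
(f\otimes g)(\vz,\vy)=f(\vz)g(\vy),\qquad f\circ g=f\otimes g+g\otimes f .
$$
As in \cite{Jia}, $\alpha^*$ denotes the minimum of $\tau_2$ over the nonzero vectors of $\mathrm{Ker}(\mA)$.

After division by a positive constant, the subproblem of \eqref{L} at $\vx=\vx^{(k)}$ is to minimize
\begin{equation}\label{eq:J}
J_{\vx}(\vx')=\frac1q\left(\frac{\|\vx'\|_1}{\|\vx\|_1}\right)^q-\frac{\langle\vx,\vx'\rangle}{\|\vx\|_2^2}
\end{equation}
subject to $\mA\vx'=\vb$. The next lemma is a version of \cite[Lemma 1]{Jia} for all $q\ge1$.

\begin{lemma}\label{lem:descent}
If $\vx$ and $\vx'$ are distinct feasible points and $J_{\vx}(\vx')\le J_{\vx}(\vx)$, then $\tau_2(\vx')<\tau_2(\vx)$.
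\end{lemma}
\begin{proof}
Let $\varrho=\|\vx'\|_1/\|\vx\|_1$. Since $J_{\vx}(\vx)=1/q-1$ and $\varrho^q\ge1+q(\varrho-1)$, the hypothesis gives $\varrho\le\langle\vx,\vx'\rangle/\|\vx\|_2^2$. Distinct feasible points are not parallel, because $\vb\ne\vzero$. Hence $\varrho<\|\vx'\|_2/\|\vx\|_2$.
\end{proof}

For $q=1$, a standard counting argument now applies. It has been used for related recursions of linear programs, for example in \cite{Tsakiris}.

\begin{proposition}\label{prop:one}
Let $q=1$, and suppose that every subproblem met by \eqref{L} has a unique solution. Then $\vx^{(k)}$ is constant for $k\ge2^n$.
\end{proposition}
\begin{proof}
Let $k\ge1$. The columns of $\mA$ on the support of $\vx^{(k)}$ are linearly independent. Otherwise the objective of the subproblem would be affine on a feasible segment centered at $\vx^{(k)}$, contradicting uniqueness. Thus $\vx^{(k)}$ is determined by its support, and there are fewer than $2^n$ nonempty supports. By Lemma~\ref{lem:descent}, $\tau_2$ decreases strictly until two consecutive iterates agree. From then on the sequence is constant.
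\end{proof}

For the rest of the paper, $q>1$ is a fixed rational number and $d\ge2$ is an integer. We call a positive number \emph{moderate} if it is at most $2^{d^C}$, where $C$ depends only on $q$. We write $O(\delta)$ for a quantity whose norm is at most a moderate multiple of $\delta$. The construction has a small parameter $\kappa$, on which these multiples do not depend. We require finitely many times that $1/\kappa$ exceed some moderate number. All these requirements are met by
\begin{equation}\label{eq:kappa}
\kappa=2^{-d^{C_0}},\qquad \omega=\kappa^5,
\end{equation}
for a large enough integer $C_0=C_0(q)$.

\section{A Polytope with Exponentially Many Ordered Segments}\label{sec:polytope}

This section takes place in a space of dimension $O(d)$ in the usual sense. We define segments $E_N,E_{N-1},\dots,E_0$, which the iterates will visit in this order. We then define a bilinear form $B$, which will become the Euclidean inner product.

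\subsection{The Polytope}

For an integer $0\le j\le2^d$, define $\vc(j)=(c_0,\dots,c_d)$ by repeated folding:
$$
c_0=j,\qquad c_{l+1}=\min\{c_l,\,2^{d-l}-c_l\}.
$$
Each $c_l$ is an integer in $[0,2^{d-l}]$. We use the convention $c_{d+1}=0$, which agrees with this recursion.

\begin{lemma}\label{lem:fold}
The following statements hold.
\begin{itemize}
\item[(i)] The convex hull of the points $\vc(j)$ is
$\{\vc\in\R^{d+1}: c_{l+1}\le c_l\le 2^{d-l}-c_{l+1},\ 0\le l\le d\}$.
\item[(ii)] Every $\vc(j)$ satisfies $c_l^2=2^{d-l}c_l-\sum_{i>l}2^{d-i}c_i$ for $0\le l\le d$.
\end{itemize}
\end{lemma}
\begin{proof}
Item (i). Let $Q_l$ be the set of $(c_l,\dots,c_d)$ satisfying the inequalities with indices $l,\dots,d$. We show by downward induction that $Q_l$ is the convex hull of the folding sequences that start with an integer $c_l\in[0,2^{d-l}]$. This is clear for $Q_d=[0,1]$. On $Q_{l+1}$ we have $c_{l+1}\le2^{d-l-1}$, so the interval allowed for $c_l$ is nonempty. Hence $Q_l$ is the convex hull of the two copies of $Q_{l+1}$ given by $c_l=c_{l+1}$ and $c_l=2^{d-l}-c_{l+1}$. This proves the induction step.

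Item (ii). We have
$$
c_l(2^{d-l}-c_l)=c_{l+1}(2^{d-l}-c_{l+1})=c_{l+1}(2^{d-l-1}-c_{l+1})+2^{d-l-1}c_{l+1}.
$$
Iterate this identity and use $c_d(1-c_d)=0$.
\end{proof}

We take two copies of this polytope, one for even times and one for odd times. Let $D=2d+6$ and $N=2^{d+1}+1$. Write a point of $\R^D$ as
$$
\vz=(a_0,\vc^0,\xi_0;\ a_1,\vc^1,\xi_1),\qquad \vc^0,\vc^1\in\R^{d+1},
$$
and define the linear functionals
$$
a=a_0+a_1,\qquad \xi=\xi_0+\xi_1,\qquad t_i=2c^i_0+i\,a_i,\qquad t=t_0+t_1 .
$$
For $i\in\{0,1\}$, consider the homogeneous inequalities
\begin{equation}\label{eq:cone}
c^i_{l+1}\le c^i_l\le2^{d-l}a_i-c^i_{l+1}\quad(0\le l\le d),\qquad
0\le\xi_i\le\tfrac18\left(a_i+t_i/N\right).
\end{equation}
We list them as $g_j(\vz)\ge0$ for $1\le j\le4d+8$, where the $g_j$ are linear functionals with moderate integer coefficients. Let
$$
K=\{\vz: g_j(\vz)\ge0\ \text{for all } j,\ a(\vz)=1\},\qquad
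\widehat K=\{\vz: g_j(\vz)\ge0\ \text{for all } j,\ a(\vz)\le1\}.
$$

Write an integer $s\in[0,N]$ as $s=2j+i$ with $i\in\{0,1\}$. Let $\vp_s$ be the point with $a_i=1$, $\vc^i=\vc(j)$ and all other coordinates zero, so that $t(\vp_s)=s$. Let $\vv_s$ be the unit vector of the coordinate $\xi_i$. It depends only on the parity of $s$. Define
$$
E_s=\{\vp_s+\theta\vv_s:\ 0\le\theta\le\rho_s\},\qquad \rho_s=\tfrac18(1+s/N)\in\left[\tfrac18,\tfrac14\right].
$$
The inequalities \eqref{eq:cone} imply $a_i\ge0$, and they force the whole $i$th block to vanish if $a_i=0$. Lemma~\ref{lem:fold}(i) therefore gives
\begin{equation}\label{eq:hull}
K=\conv(E_0\cup\dots\cup E_N),\qquad \widehat K=\conv(\{\vzero\}\cup K).
\end{equation}

\subsection{Two Bilinear Forms}

By Lemma~\ref{lem:fold}(ii), there are linear functionals $u$ and $w$ with moderate integer coefficients, not involving $\xi_0$ or $\xi_1$, such that
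$$
u(\vp_s)=s^2,\qquad w(\vp_s)=\|\vp_s\|_2^2\qquad(0\le s\le N).
$$
Let $I(\vz,\vy)$ be the Euclidean inner product with the coordinates $\xi_0,\xi_1$ omitted. Let $\lambda=4^{-d-2}$, so that $\lambda\|\vp_s-\vp_{s'}\|_2^2\le1/2$ for all $s,s'$. Define
$$
W=q\big[2\,t\otimes t-(u+2t)\circ a\big]+\lambda\big[2I-w\circ a\big]+(q-1)\big[\xi_0\otimes\xi_0+\xi_1\otimes\xi_1\big].
$$
The form $W$ tells the scheme which segment comes next. For $0\le s\le N$, we write $s_*=\max\{s-1,0\}$.

\begin{lemma}\label{lem:W}
The following statements hold.
\begin{itemize}
\item[(i)] If $a(\vz)=0$, then $W(\vz,\vz)\ge\min\{2\lambda,q-1\}\|\vz\|_2^2$.
\item[(ii)] If $\vz\in E_s$, $\vy_1\in E_{s_*}$ and $\vy_2\in E_{s'}$ with $s'\ne s_*$, then $W(\vz,\vy_1)-W(\vz,\vy_2)\ge1/2$.
\end{itemize}
\end{lemma}
\begin{proof}
Item (i) is immediate from the definition. For item (ii), we compute
\begin{equation}\label{eq:Wvalue}
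\begin{split}
W(\vp_s+\theta\vv_s,\ \vp_{s'}+\theta'\vv_{s'})={}&-q\big[(s'-s+1)^2+4s-1\big]\\
&-\lambda\|\vp_s-\vp_{s'}\|_2^2+(q-1)\theta\theta'\langle\vv_s,\vv_{s'}\rangle .
\end{split}
\end{equation}
The integer in brackets is minimized over $s'\ge0$ only at $s'=s_*$. The second term lies in $[-1/2,0]$ and the third lies in $[0,(q-1)/16]$. The difference in (ii) is thus at least $q-1/2-(q-1)/16\ge1/2$.
\end{proof}

Next, define the symmetric form
\begin{equation}\label{eq:B}
B=a\otimes a+\omega\big[W-a\circ\xi\big]
+\omega^2\Big[(2-q)\,\xi_0\circ\xi_1+\sum_{i=0}^1(4q\,t_{1-i}+2q^2t_i)\circ\xi_i\Big].
\end{equation}
With $\beta_s=1-4qs\omega$ and $\gamma_s=1-2q^2s\omega$, we obtain from \eqref{eq:Wvalue} and \eqref{eq:B} that
\begin{equation}\label{eq:table}
\begin{gathered}
B(\vp_s,\vp_s)=\beta_s,\qquad B(\vp_s,\vv_s)=-\omega\gamma_s,\qquad B(\vv_s,\vv_s)=(q-1)\omega,\\
B(\vp_s,\vv_{s-1})=-\omega\beta_s,\qquad B(\vv_s,\vv_{s-1})=(2-q)\omega^2\qquad(s\ge1).
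\end{gathered}
\end{equation}
The terms of order $\omega^2$ in \eqref{eq:B} were chosen to produce these values, which satisfy
\begin{equation}\label{eq:cancel}
q\beta_s+(2-q)-2\gamma_s=0\qquad\text{for every } s.
\end{equation}
This exact cancellation is what will make the scheme square the position $\theta$.

\section{From the Polytope to a Sparse Recovery Problem}\label{sec:realize}

We now embed $\R^D$ in $\R^n$ as the solution set of a linear system. On $K$, the $\ell_1$ norm will be proportional to $1-\omega\xi$ and the inner product will be proportional to $B$. The origin will be sent to a vector with two nonzero entries.

\subsection{The Sensing Matrix}

Let $\sigma\in\{1/32,\,3/32\}$. Everything in this section holds for both values, and we choose between them in the proof of Theorem~\ref{thm:main}. Set
$$
r=4D,\qquad S=8r+2,\qquad \Gamma=8r+6,
$$
and define
\begin{gather*}
\varphi=\xi-t-\sigma a,\qquad H=a+\kappa^4\varphi,\qquad
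f=\frac1{8r}\Big[S(a-\omega\xi)-2H-4\kappa^3\sum_jg_j\Big],\\
\Psi=\frac18\Big[\Gamma B-4H\otimes H-8r\,f\otimes f-4\kappa^6\sum_jg_j\otimes g_j\Big].
\end{gather*}
Note that $f=a+O(\kappa^3)$ and $\Psi=\frac14a\otimes a+O(\kappa^3)$.

\begin{lemma}\label{lem:Psi}
The form $\Psi$ is positive definite, and $\|\vz\|_2^2=O(\omega^{-1})\Psi(\vz,\vz)$. Moreover, $\Psi=\sum_{j=1}^r\psi_j\otimes\psi_j$ for linear functionals $\psi_j$ with rational coefficients of bit size polynomial in $d$.
\end{lemma}
\begin{proof}
Write $\vz=a(\vz)\vp_0+\vz'$, so that $a(\vz')=0$. Both $H(\vz')$ and $f(\vz')$ are $O(\kappa^3)\|\vz'\|_2$. Hence
$$
\Psi(\vz',\vz')=\tfrac{\Gamma}{8}\,\omega W(\vz',\vz')+O(\kappa^6)\|\vz'\|_2^2 .
$$
We also have $\Psi(\vp_0,\vp_0)=\frac14+O(\kappa^3)$ and $\Psi(\vp_0,\vz')=O(\kappa^3)\|\vz'\|_2$. Bounding the cross term by the arithmetic-geometric mean inequality gives
$$
\Psi(\vz,\vz)\ge\tfrac18a(\vz)^2+\tfrac{\Gamma}{8}\,\omega W(\vz',\vz')+O(\kappa^6)\|\vz'\|_2^2 .
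$$
Since $\kappa^6=\kappa\omega$, the first assertion follows from Lemma~\ref{lem:W}(i).

By \eqref{eq:kappa}, the entries of $\Psi$ are rationals of polynomial bit size. Symmetric Gaussian elimination writes $\Psi$ as a positive rational combination of $D$ squares of rational functionals, all of polynomial size. By Lagrange's theorem, each coefficient is a sum of four rational squares of polynomial size. This gives $r=4D$ squares.
\end{proof}

Define the linear maps
\begin{align*}
Y(\vz)&=\big(\kappa^3g_1,\dots,\kappa^3g_{4d+8},\ f+\psi_1,\ f-\psi_1,\dots,f+\psi_r,\ f-\psi_r\big)(\vz),\\
X(\vz)&=\big(0,\ 2H(\vz),\ Y(\vz),\ Y(\vz),\ Y(\vz),\ Y(\vz)\big)\in\R^n,
\end{align*}
where $n=2+4(4d+8+2r)=80d+226$. Finally, let
$$
\xs=(4r-1,\ 4r+3,\ 0,\dots,0),\qquad \vx(\vz)=X(\vz)+(1-a(\vz))\,\xs .
$$
The definitions of $f$ and $\Psi$ give the exact identities
\begin{equation}\label{eq:identities}
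\sum_{i=1}^nx_i(\vz)=S(1-\omega\xi(\vz)),\qquad
\langle X(\vz),X(\vy)\rangle=\Gamma B(\vz,\vy),\qquad
\langle X(\vz),\xs\rangle=\Gamma H(\vz).
\end{equation}

By Lemma~\ref{lem:Psi}, $Y$ is injective. Hence $\vz\mapsto\vx(\vz)$ is an injective affine map. Its image does not contain $\vzero$, because $Y(\vz)=\vzero$ forces $\vx(\vz)=\xs$. By Gaussian elimination, there are an integer matrix $\mA$ of full row rank $m=n-D$ and an integer vector $\vb\neq\vzero$, both of bit size polynomial in $d$, such that
$$
\{\vx:\mA\vx=\vb\}=\{\vx(\vz):\vz\in\R^D\}.
$$

\subsection{Solutions of the $\tau_2$-Model and of Basis Pursuit}

\begin{proposition}\label{prop:global}
The vector $\xs$ is the unique sparsest solution of $\mA\vx=\vb$ and the unique minimizer of \eqref{P}. Moreover, $\tau_2(\xs)<2<\alpha^*$.
\end{proposition}
\begin{proof}
Let $\vz\ne\vzero$. Then $Y(\vz)\ne\vzero$, so $\vx(\vz)$ has at least four nonzero entries. Thus $\xs$ is the unique sparsest solution. Put $M=4\|Y(\vz)\|_1>0$. Since $|f+\psi_j|+|f-\psi_j|\ge|f|+|\psi_j|$, we have
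$$
M/4\ge r|f(\vz)|+\Psi(\vz,\vz)^{1/2}.
$$
By Lemma~\ref{lem:Psi}, both $H(\vz)$ and $a(\vz)$ differ from $f(\vz)$ by $O(\kappa^3)\|\vz\|_2=O(\kappa^{1/2})\Psi(\vz,\vz)^{1/2}$. It follows that
$$
|H(\vz)|\le\frac{M}{4r},\qquad |a(\vz)|\le\frac{M}{4r}.
$$
The four copies of $Y(\vz)$ together have $\ell_1$ norm $M$ and $\ell_2$ norm at most $M/2$. As $r\ge32$, every vector $\vx=X(\vz)+\mu\xs$ with $\mu\in\R$ satisfies
\begin{equation}\label{eq:mediant}
\|\vx\|_1\ge|\mu|\,\|\xs\|_1+0.9M,\qquad \|\vx\|_2\le|\mu|\,\|\xs\|_2+0.6M .
\end{equation}
Now $\|\xs\|_1=S$ and $2\|\xs\|_2^2=S^2+16$. So $\|\xs\|_1/\|\xs\|_2<\sqrt2<0.9/0.6$, and \eqref{eq:mediant} yields $\tau_2(\vx)>\tau_2(\xs)$. This covers all feasible points other than $\xs$.

The nonzero vectors of $\mathrm{Ker}(\mA)$ are those with $\mu=-a(\vz)$. For them, \eqref{eq:mediant} and $\sqrt2\|\xs\|_2<S+1$ give
$$
\|\vx\|_1-\sqrt2\|\vx\|_2\ge\Big(0.9-0.6\sqrt2-\frac1{4r}\Big)M>0 .
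$$
Hence $\alpha^*>2$.
\end{proof}

The linear system imposes no sign constraints. The next lemma shows that the $\ell_1$ norm penalizes every point outside $\widehat K$. Let
$$
\nu(\vy)=\sum_jg_j(\vy)^-+(a(\vy)-1)^+ .
$$
We use Hoffman's error bound in the following form \cite[Theorem 10.5]{Schrijver}. Consider a feasible system of linear inequalities in $D$ variables with an integer matrix, and let $\Delta$ be the largest absolute value of a subdeterminant. Then the $\ell_\infty$ distance from any point to the solution set is at most $D\Delta$ times the largest violation of an inequality.

\begin{lemma}\label{lem:penalty}
The following statements hold.
\begin{itemize}
\item[(i)] If $\vy\in\widehat K$, then $\|\vx(\vy)\|_1=S(1-\omega\xi(\vy))$.
\item[(ii)] If $\vy\notin\widehat K$, there is $\hat\vy\in\widehat K$ with $\|\vy-\hat\vy\|_2=O(\nu(\vy))$ and
$\|\vx(\vy)\|_1\ge\|\vx(\hat\vy)\|_1+\kappa^3\nu(\vy)/2$.
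\item[(iii)] Basis pursuit has the unique solution $\vx(\vz^{(0)})$, where $\vz^{(0)}=\vp_N+\frac14\vv_N$.
\end{itemize}
\end{lemma}
\begin{proof}
Item (i). On $K$ we have $g_j\ge0$, $H=1+O(\kappa^4)$, $f=1+O(\kappa^3)$ and $\psi_j(\vy)^2\le\Psi(\vy,\vy)=\frac14+O(\kappa^3)$. So $\vx(\vy)\ge\vzero$ on $K$, and by \eqref{eq:hull} also on $\widehat K$. Now apply \eqref{eq:identities}.

Item (ii). The numbers $\kappa^3g_j(\vy)$ and $(4r-1)(1-a(\vy))$ are entries of $\vx(\vy)$. Therefore
$$
\|\vx(\vy)\|_1\ge S(1-\omega\xi(\vy))+\kappa^3\nu(\vy).
$$
The subdeterminants of the system defining $\widehat K$ are moderate, so Hoffman's bound provides $\hat\vy$. The claim follows from item (i) and $S\omega\,\xi(\vy-\hat\vy)=O(\kappa^5)\nu(\vy)$.

Item (iii). By items (i) and (ii), basis pursuit amounts to maximizing $\xi$ over $\widehat K$. Since $\rho_s<\rho_N=1/4$ for $s<N$, the only maximizer is $\vz^{(0)}$.
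\end{proof}

\section{Iteration Complexity}\label{sec:complexity}

We first describe one step of \eqref{L} on these instances and then follow the whole sequence.

\subsection{One Step of the Scheme}

Fix $\vz\in K$ and write $F_{\vz}(\vy)=J_{\vx(\vz)}(\vx(\vy))$. By \eqref{eq:J} and \eqref{eq:identities},
\begin{equation}\label{eq:F}
F_{\vz}(\vy)=\frac1q\left(\frac{\|\vx(\vy)\|_1}{S(1-\omega\xi(\vz))}\right)^q
-\frac{B(\vz,\vy)+(1-a(\vy))H(\vz)}{B(\vz,\vz)} .
\end{equation}
The first lemma shows that the sign of $\varphi(\vz)$ decides whether the scheme stays in $K$ or jumps to $\xs$.

\begin{lemma}\label{lem:exit}
Let $\vz\in K$. If $\varphi(\vz)\le-1/64$, then the minimizers of $F_{\vz}$ over $\R^D$ are its minimizers over $K$. If $\varphi(\vz)\ge1/64$, then $\vzero$ is its unique minimizer over $\R^D$.
\end{lemma}
\begin{proof}
We have $B(\vz,\cdot)=a+O(\omega)$ and $H(\vz)=1+\kappa^4\varphi(\vz)$. Thus the numerator of the last fraction in \eqref{eq:F} is an affine function of $\vy$ with linear part
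\begin{equation}\label{eq:linear}
-\kappa^4\varphi(\vz)\,a+O(\kappa^5),
\end{equation}
and the denominator is $1+O(\omega)$.

Let $\vy\notin\widehat K$, and take $\hat\vy$ from Lemma~\ref{lem:penalty}(ii). When $\hat\vy$ is replaced by $\vy$, the first term of \eqref{eq:F} increases by at least $\kappa^3\nu(\vy)/(4S)$. This follows from convexity of the $q$th power, whose argument at $\hat\vy$ is $1+O(\omega)$. The second term changes by only $O(\kappa^4)\nu(\vy)$. Hence $F_{\vz}(\vy)>F_{\vz}(\hat\vy)$, and it suffices to minimize over $\widehat K$.

For $\vy\in K$ and $0\le\mu\le1$, Lemma~\ref{lem:penalty}(i) and \eqref{eq:linear} give
$$
\frac{\mathrm d}{\mathrm d\mu}F_{\vz}(\mu\vy)=\kappa^4\varphi(\vz)+O(\kappa^5).
$$
If $|\varphi(\vz)|\ge1/64$, this derivative has the sign of $\varphi(\vz)$. Both assertions now follow from \eqref{eq:hull}.
\end{proof}

On $K$, the function $F_{\vz}$ does not involve $H$, so it does not depend on $\sigma$. The second lemma locates its minimizer there.

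\begin{lemma}\label{lem:step}
Let $\vz=\vp_s+\theta\vv_s\in E_s$ with $\theta>0$. Then $F_{\vz}$ has a unique minimizer over $K$. It has the form $\vp_{s_*}+\theta'\vv_{s_*}$, where
\begin{itemize}
\item[(i)] $0<\theta'\le2\theta^2$ if $s\ge1$;
\item[(ii)] $\min\{1/8,\ \theta/(2\omega)\}\le\theta'\le2\theta/\omega$ if $s=0$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $\vy,\vy_1\in K$. The first term of \eqref{eq:F} contributes $-\omega\xi(\vy-\vy_1)+O(\omega^2)\|\vy-\vy_1\|_2$ to $F_{\vz}(\vy)-F_{\vz}(\vy_1)$. Its leading part is cancelled by the term $-\omega\,a\circ\xi$ of $B$. Therefore
$$
F_{\vz}(\vy)-F_{\vz}(\vy_1)=-\omega W(\vz,\vy-\vy_1)+O(\omega^2)\|\vy-\vy_1\|_2 .
$$
Any $\vy\in K\setminus E_{s_*}$ can be written as $(1-\mu)\vy_1+\mu\vy_2$, where $0<\mu\le1$, $\vy_1\in E_{s_*}$, and $\vy_2$ lies in the convex hull of the other segments. By Lemma~\ref{lem:W}(ii),
$$
F_{\vz}(\vy)-F_{\vz}(\vy_1)\ge\mu\big(\omega/2+O(\omega^2)\big)>0 .
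$$
So every minimizer lies on $E_{s_*}$. Along this segment,
\begin{equation}\label{eq:derivative}
\frac{\mathrm d}{\mathrm d\theta'}F_{\vz}(\vp_{s_*}+\theta'\vv_{s_*})
=\frac{\omega}{(1-\omega\theta)^q}\Big[R-(1-\omega\theta')^{q-1}\Big],
\qquad R=-\frac{(1-\omega\theta)^qB(\vz,\vv_{s_*})}{\omega B(\vz,\vz)} .
\end{equation}
Since $q>1$, the derivative is strictly increasing in $\theta'$, and the minimizer is unique.

Item (i). By \eqref{eq:table},
\begin{equation}\label{eq:R}
R=(1-\omega\theta)^q\,\frac{\beta_s-(2-q)\omega\theta}{\beta_s-2\gamma_s\omega\theta+(q-1)\omega\theta^2}.
\end{equation}
Expanding the three logarithms gives
$$
\ln R=-\frac{\omega\theta}{\beta_s}\big[q\beta_s+(2-q)-2\gamma_s\big]-\frac{(q-1)\omega\theta^2}{\beta_s}+O(\omega^2\theta^2).
$$
The bracket is zero by \eqref{eq:cancel}, so $\ln R=-(q-1)\omega\theta^2(1+O(\omega))$. Hence the derivative \eqref{eq:derivative} vanishes at a point $\theta'=\theta^2(1+O(\omega))$. This point satisfies $0<\theta'\le2\theta^2\le1/8\le\rho_{s_*}$, so it is the minimizer.

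Item (ii). Now $s_*=0$ and $\beta_0=\gamma_0=1$. By \eqref{eq:table},
$$
R=(1-\omega\theta)^q\,\frac{1-(q-1)\theta}{1-2\omega\theta+(q-1)\omega\theta^2}=1-(q-1)\theta\,(1+O(\omega)).
$$
The bracket in \eqref{eq:derivative} therefore equals
$$
(q-1)\big[\omega\theta'(1+O(\omega))-\theta(1+O(\omega))\big].
$$
On $[0,\rho_0]=[0,1/8]$, it is negative for $\theta'\le\theta/(2\omega)$ and positive for $\theta'\ge2\theta/\omega$.
\end{proof}

\begin{example}
For the scheme of \cite{Jia}, the squaring can be seen without any expansion. When $q=2$, we have $\gamma_s=\beta_s$. Put $\zeta=\theta/(1-\omega\theta)$ and $\zeta'=\theta'/(1-\omega\theta')$. For $s\ge1$, the optimality condition $1-\omega\theta'=R$, with $R$ from \eqref{eq:R}, is exactly
$$
\zeta'=\Big(\frac1{1-8s\omega}-\omega\Big)\zeta^2 .
$$
\end{example}

\subsection{The Lower Bound}

We can now state and prove the main result.

\begin{theorem}\label{thm:main}
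Fix a rational number $q>1$. For every sufficiently large integer $d$, let $n=80d+226$ and $m=n-2d-6$. There are $\mA\in\mathbb Z^{m\times n}$ of full row rank and $\vb\in\mathbb Z^m\setminus\{\vzero\}$, of bit size polynomial in $d$, with the following properties.
\begin{itemize}
\item[(i)] The system $\mA\vx=\vb$ has a solution $\xs$ with two nonzero entries. It is the unique sparsest solution and the unique minimizer of \eqref{P}, and $\tau_2(\xs)<2<\alpha^*$.
\item[(ii)] Basis pursuit has a unique solution $\vx^{(0)}$. When \eqref{L} is started there, every subproblem has a unique solution.
\item[(iii)] There is an integer $T\ge2^{2^d}$ such that the exact iterates satisfy $\vx^{(k)}=\xs$ for all $k>T$, whereas
$$
\|\vx^{(k)}-\xs\|_2\ge0.9\,\|\xs\|_2\quad\text{and}\quad\tau_2(\vx^{(k)})\ge\tfrac45n\qquad(0\le k\le T).
$$
\end{itemize}
\end{theorem}

\begin{proof}
We use the pair $(\mA,\vb)$ of Section~\ref{sec:realize}. Item (i) is Proposition~\ref{prop:global}, and $\vx^{(0)}=\vx(\vz^{(0)})$ by Lemma~\ref{lem:penalty}(iii).

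Define $\vz^{(k+1)}$ as the minimizer of $F_{\vz^{(k)}}$ over $K$, and let $\theta_k=\xi(\vz^{(k)})$. By Lemma~\ref{lem:step}, this sequence is well defined and $\theta_k>0$. It does not depend on $\sigma$. We have $\vz^{(k)}\in E_{N-k}$ for $k\le N$ and $\vz^{(k)}\in E_0$ for $k\ge N$.

For $k<N$, Lemma~\ref{lem:step}(i) gives $2\theta_{k+1}\le(2\theta_k)^2$. Since $2\theta_0=1/2$,
\begin{equation}\label{eq:tiny}
0<\theta_N\le2^{-2^N}.
\end{equation}
For $k\ge N$, Lemma~\ref{lem:step}(ii) gives
\begin{equation}\label{eq:escape}
\min\{1/8,\ 8\theta_k\}\le\theta_{k+1}\le2\theta_k/\omega .
\end{equation}
Thus $(\theta_k)_{k\ge N}$ is nondecreasing and eventually equals $1/8$. At most one of its terms lies in $(1/64,7/64)$. We can therefore choose $\sigma\in\{2/64,\,6/64\}$ so that $|\theta_k-\sigma|\ge1/64$ for all $k\ge N$. Let $T$ be the first $k\ge N$ with $\theta_k>\sigma$.

For $k<N$, we have $\varphi(\vz^{(k)})\le1/4-1$. For $N\le k<T$, we have $\varphi(\vz^{(k)})=\theta_k-\sigma\le-1/64$. Finally, $\varphi(\vz^{(T)})\ge1/64$. By Lemma~\ref{lem:exit}, the scheme produces
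$$
\vx^{(k)}=\vx(\vz^{(k)})\quad(0\le k\le T),\qquad \vx^{(T+1)}=\xs,
$$
and each of these subproblems has a unique solution. By Lemma~\ref{lem:descent} and item (i), $\xs$ is the unique solution of the subproblem at $\xs$. This proves item (ii) and the first assertion of item (iii).

From \eqref{eq:tiny} and \eqref{eq:escape},
$$
2^{-5}<\theta_T\le(2/\omega)^{T-N}\,2^{-2^N}.
$$
Since $N=2^{d+1}+1$ and $\log_2(2/\omega)=1+5d^{C_0}$, we obtain
$$
T-N\ge\frac{2^N-5}{1+5d^{C_0}}\ge2^{2^d}
$$
for all large $d$.

It remains to check the two estimates for $\vx(\vz)$ with $\vz\in K$. The first two entries of this vector are $0$ and $2H(\vz)\le3$. Hence
$$
\|\vx(\vz)-\xs\|_2^2\ge(4r-1)^2+(4r)^2\ge0.81\,\|\xs\|_2^2 .
$$
By \eqref{eq:identities} and Lemma~\ref{lem:penalty}(i), $\tau_2(\vx(\vz))=S^2/\Gamma+O(\omega)$. Since $S^2/\Gamma>8r-2=64d+190>\frac45n+9$, the proof is complete.
\end{proof}

We add two comments on the instances. First, the inequality $\|\xs\|_0<\alpha^*$ means that they satisfy the spherical section hypothesis of the existence theorem \cite[Theorem 1]{Jia}. The iterates take finitely many values, so the boundedness hypothesis of \cite[Theorem 2]{Jia} holds as well.

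Second, the system can be made strongly underdetermined. Append $d^2$ unknowns, arranged as a $d\times d$ matrix $V$, and $2d-1$ independent equations stating that all its row and column sums vanish. A nonzero $V$ only increases the $\ell_1$ norm in basis pursuit and in each subproblem, so the iterates do not change. Any entry $V_{ij}$ is balanced by the rest of its row, by the rest of its column, and by the remaining block. Hence $4\|V\|_\infty\le\|V\|_1$, and so $\|V\|_1\ge2\|V\|_2$ in the entrywise norms. It follows that item (i) is preserved. This gives at least $2^{2^d}$ iterations with $80d+219$ measurements and more than $d^2$ unknowns.

\subsection{Small Entries and Stopping Rules}

The lower bound does not require large entries in $\mA$.

\begin{corollary}\label{cor:ternary}
Fix a rational number $q>1$. There is $c>0$ such that, for infinitely many $n$, some matrix $\mA\in\{0,\pm1\}^{m\times n}$ of full row rank has the following property for $\vb=\ve_1=(1,0,\dots,0)$. Started at the unique basis pursuit solution, \eqref{L} has uniquely solvable subproblems and reaches the unique minimizer of \eqref{P}. Its relative error is at least $0.9$ during the first $2^{2^{n^c}}$ iterations.
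\end{corollary}
\begin{proof}
Take an instance from Theorem~\ref{thm:main}, with $n_0$ columns. After integer row operations of polynomial size, $\vb$ is a positive multiple of $\ve_1$. Rescaling $\vb$ rescales all iterates, so we may take $\vb=\ve_1$. Choose $L$, polynomial in $d$, such that all entries of $\mA$ are less than $2^L$ in absolute value. Let
$$
\vh=(1,1,2,2,4,4,\dots,2^{L-1},2^{L-1})\in\R^{2L},
$$
and replace each unknown $x_i$ by the block $x_i\vh$.

The multiples of $\vh$ are described by $2L-1$ independent equations with coefficients $0,\pm1$: the two entries of each pair are equal, and their sum is the first entry of the next pair. By binary expansion, each equation of $\mA\vx=\ve_1$ also becomes an equation with coefficients $0,\pm1$. Counting dimensions shows that the new system has full row rank.

The substitution multiplies all $\ell_1$ norms by $\|\vh\|_1$ and all inner products by $\|\vh\|_2^2$. It therefore preserves \eqref{eq:J}, relative errors, and the minimizers of basis pursuit and of \eqref{P}. The new dimension $n=2Ln_0$ is polynomial in $d$.
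\end{proof}

In practice, the scheme is stopped when the relative change between consecutive iterates falls below a tolerance $\delta$. For $q=2$, the proof of \cite[Lemma 1]{Jia} shows that
$$
\alpha^{(k+1)}\le\alpha^{(k)}\left(1-\frac{\|\vx^{(k+1)}-\vx^{(k)}\|_2^2}{\|\vx^{(k+1)}\|_2^2}\right).
$$
Since $1\le\alpha^{(k)}\le n$, the test is met within $1+\delta^{-2}\ln n$ iterations. This is consistent with Theorem~\ref{thm:main}, because on our instances the test is met far from the limit unless $\delta$ is triply exponentially small.

\begin{corollary}\label{cor:stop}
On the instances of Theorem~\ref{thm:main}, for large $d$, stopping at the first relative change below a tolerance $\delta\ge2^{-2^{2^d}}$ returns a vector whose relative error is at least $0.9$.
\end{corollary}
\begin{proof}
We have $\vx^{(N+1)}-\vx^{(N)}=(\theta_{N+1}-\theta_N)X(\vv_0)$. By \eqref{eq:kappa}, \eqref{eq:tiny} and \eqref{eq:escape}, its norm is at most a moderate multiple of $2^{-2^N}$. This is less than $2^{-2^{2^d}}$ for large $d$. Both iterates have norm at least one, so the test is met by iteration $N+1\le T$.
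\end{proof}

\section{Conclusion}\label{sec:conclusion}

Squaring the $\ell_1/\ell_2$ ratio makes the subproblems of the linearized Dinkelbach scheme solvable, but it allows iterates that are not determined by their supports. We have shown that this can raise the number of iterations from at most $2^n$, for $q=1$ with uniquely solvable subproblems, to $2^{2^{\Omega(n)}}$. The lower bound holds for every fixed rational $q>1$, on noiseless integer instances of polynomial bit size, with the basis pursuit initialization.

The result is a worst-case statement about the exact iteration, which is the one analyzed in \cite{Jia}. It relies on exact identities such as \eqref{eq:cancel}. We make no claim about perturbed data or inexact subproblem solutions, and the result does not conflict with the fast convergence observed on random instances. We also have no matching upper bound. It remains open whether, for rational noiseless data, $2^{2^{\mathrm{poly}}}$ iterations in the input size always suffice to approximate the limit of a bounded sequence, and whether a small random perturbation of the data restores a singly exponential bound.

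\end{document}
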